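\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite,algorithm,algpseudocode}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\risk}{\mathfrak{M}}
\newcommand{\rate}{\mathcal{R}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\mpgd}{\mathsf{FedMPGD}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\allowdisplaybreaks

\begin{document}
\title{Min-Max Federated Optimization of Smooth Loss Functions with Multiple Local Passes}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study federated learning with convex, $L$-smooth loss functions. Each of $m$ clients stores $s$ independent samples. In each of $T$ epochs, a client computes $b$ gradients and uses any one sample at most $E$ times. Existing min-max theorems for such algorithms either replace the stored data by an abstract stochastic gradient oracle, or assume that all samples share a minimizer. We determine the min-max excess risk, up to logarithmic factors, without either simplification. If the gradient noise is at most $\sigma$ and a minimizer has norm at most $B$, then for $m\ge T\gtrsim\log\log b$ and $2\le E\le b\le sE$, it is
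\[
\frac{LB^2}{b^2T^2}+\min\Big\{LB^2,\frac{\sigma B}{\sqrt{m\min\{s,bT\}}}\Big\}
+\min\Big\{\frac{LB^2}{sT^2},\frac{\sigma B}{\sqrt{s}\,T}\Big\}
+\min\Big\{\frac{\sigma B}{\sqrt{bT}},\frac{LB^2}{\min\{E,E_*\}\,bT^2}\Big\},
\]
where $E_*=\max\{1,(L^2B^2/(\sigma^2bT^2))^{1/3}\}$. Thus, with computation and communication held fixed, $E$ passes over fewer samples can divide the error by $E$, and the gain stops at $E_*$. This holds even when fresh data is unlimited. The resulting rate $(L\sigma^2B^4/(b^2T^4))^{1/3}$ beats both distributed variance reduction and single-machine accelerated SGD, by a factor as large as $T^{1/3}$. We attain it with a new algorithm, Federated Multi-Pass Gradient Descent ($\mpgd$). The matching lower bound holds for all randomized algorithms with messages of any length.
\end{abstract}

\section{Introduction}

A large part of machine learning consists in solving
\begin{equation}\label{eq:risk}
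\min_{\theta\in\R^p}F(\theta)\triangleq\E_x[f(x;\theta)]
\end{equation}
from samples of the data $x$, where $f$ is a loss function. In federated learning \cite{McMahan17}, the samples stay with many clients and communication is expensive. The central theoretical question is how much a client can accomplish between two communications.

Jadbabaie, Makur, and Shah \cite{JMS22} argued that this question should be studied using the structure of $f$, which most analyses discard. Their algorithm $\mathsf{FedLRGD}$ differs from Federated Averaging, as it is usually analyzed, in two ways. It uses smoothness of $f$ in the data, which yields a gain in their analysis when the data dimension is sub-logarithmic in the sample size. It also differentiates \emph{the same sample at many parameter values}. The second resource is available in every dimension, and practical systems use it whenever they make several passes over local data. This paper determines what that resource is worth. In doing so, it finds the optimal performance of first-order federated algorithms on smooth convex losses with i.i.d.\ data.

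\subsection{Federated Learning}

Suppose that $m$ clients compute $b$ gradients each in each of $T$ epochs (communication rounds). Woodworth, Bullins, Shamir, and Srebro \cite{WBSS21} considered gradients supplied by an abstract unbiased oracle of variance $\sigma^2$. They showed that, up to a factor $\log^2m$ and truncation at $LB^2$, the min-max error is
\begin{equation}\label{eq:wbss}
\frac{LB^2}{b^2T^2}+\frac{\sigma B}{\sqrt{mbT}}+\min\Big\{\frac{LB^2}{T^2},\frac{\sigma B}{\sqrt{bT}}\Big\}.
\end{equation}
Their hard oracle does not return gradients of smooth convex losses, and their model does not let a sample be revisited. They raised both points as open directions \cite[Sections 5.2 and 5.3]{WBSS21}.

Revisiting samples is known to help. Distributed variance reduction \cite{Lee17} evaluates a sample at two points, and in effect replaces $LB^2/T^2$ by $LB^2/(bT^2)$. Minibatch-prox \cite{WWS17} and FedProx \cite{Li20} solve regularized problems on stored data. The closest work is by Novoselov, Dorn, Dvinskikh, and Gasnikov \cite{NDDG26}. They settle the min-max rate with sample reuse under \emph{interpolation}, where all samples share a minimizer and no separate noise bound is imposed. The communication-dependent term is then $LB^2/(bT^2)$. Sharp analyses of particular algorithms, such as \cite{Patel26}, concern the abstract oracle.

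For bounded noise, these results suggest replacing the last term of \eqref{eq:wbss} by $\min\{LB^2/(bT^2),\sigma B/\sqrt{bT}\}$. Two evaluations per sample would then always suffice. We show that this is false, and we find the correct rate.

\subsection{Main Contributions}

\begin{enumerate}
\item We propose $\mpgd$ (Algorithm~\ref{alg}), which spends its passes over a sample on smoothing that sample's loss. Together with a complementary method, it attains the rate in the abstract (Theorem~\ref{thm:upper}).
\item We prove a matching lower bound for all randomized algorithms (Theorem~\ref{thm:lower}). In the hard instance, progress requires many samples, and each sample yields its useful content only after many queries. The two costs multiply.
\item We deduce the optimal number $E_*$ of local passes, and show that every smaller number is proportionally worse in a suitable regime (Proposition~\ref{prop:passes}). In that regime, the term $\sigma B/\sqrt{bT}$ of \eqref{eq:wbss} persists for single-pass algorithms even though the losses are smooth and convex.
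\item We obtain the optimal error for a given federated oracle complexity, the cost measure of \cite{JMS22} (Proposition~\ref{prop:foc}).
\end{enumerate}

\subsection{Outline}

Section~\ref{sec:setup} gives the model, and Section~\ref{sec:main} states and discusses the results. Sections~\ref{sec:upper} and~\ref{sec:lower} prove the upper and lower bounds. Two auxiliary proofs are in the appendices.

\section{Formal Setup}\label{sec:setup}

\subsection{Notational Preliminaries}

We write $[n]=\{1,\dots,n\}$ and $[a]_+=\max\{a,0\}$. Norms are Euclidean, and $\lesssim$ and $\gtrsim$ hide absolute constants. The notation $\widetilde\Theta$ also hides powers of $\log(2mbT)$. The ball $\{\theta:\|\theta\|\le B\}$ is $\mathcal B$, and $\Pi$ is the projection onto it. We fix $\Lambda\triangleq C_0\log(2mbT)$, where $C_0$ is a sufficiently large absolute constant.

\subsection{Assumptions on Loss Function}\label{sec:assume}

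Fix $L,\sigma,B>0$. An \emph{instance} is a loss function and a data distribution with the following properties.
\begin{enumerate}
\item \textbf{Convexity and smoothness:} Each $f(x;\cdot)$ is convex and $L$-smooth, i.e., its gradient is $L$-Lipschitz.
\item \textbf{Bounded noise:} $\|\nabla_\theta f(x;\theta)-\nabla F(\theta)\|\le\sigma$ for all $x$ and $\theta$.
\item \textbf{Bounded solution:} $F$ has a minimizer $\theta^\star\in\mathcal B$. We write $F_*=F(\theta^\star)$.
\end{enumerate}
Nothing is assumed about the dimension of $x$ or the regularity of $f$ in $x$. When $s\ge b$, our results also hold if the second assumption is weakened to a variance bound, as in \cite{WBSS21}; see the end of Section~\ref{sec:upper}.

\subsection{Federated Algorithms and Min-Max Risk}

Each of $m$ clients holds $s$ samples, and all $ms$ samples are i.i.d. A \emph{query} of a client names one of its samples $x$ and a point $\theta\in\R^p$, and returns $f(x;\theta)$ and $\nabla_\theta f(x;\theta)$. The instance is accessible only through queries.

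\begin{definition}[Min-Max Risk]
An \emph{$E$-pass algorithm} runs for $T$ epochs. In each epoch, each client makes at most $b$ sequential queries, of which at most $E$ concern any one sample. A query may depend on a shared random seed, on all answers to all clients in earlier epochs, and on the client's own answers in the current epoch. The output $\hat\theta$ may depend on the seed and on all answers. The algorithm is defined, and obeys these budgets, for every sequence of answers. The min-max risk is
\[
\risk\triangleq\sup_{p}\ \inf_{\text{algorithms}}\ \sup_{\text{instances}}\ \E[F(\hat\theta)]-F_*.
\]
\end{definition}

We assume $E\le b\le sE$ throughout. This loses no generality, since otherwise one of the two budgets can be lowered without changing the class of algorithms.

\section{Main Results and Discussion}\label{sec:main}

\subsection{Min-Max Risk}

Define
\begin{equation}\label{eq:XYZ}
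X_n\triangleq\frac{LB^2}{nT^2},\quad
Y_n\triangleq\frac{\sigma B}{\sqrt n\,T},\quad
Z\triangleq\frac{\sigma B}{\sqrt{bT}},\quad
\Sigma\triangleq\frac{\sigma B}{\sqrt{m\min\{s,bT\}}},\quad
E_*\triangleq\max\Big\{1,\Big(\frac{X_b}{Y_b}\Big)^{2/3}\Big\},
\end{equation}
and
\begin{equation}\label{eq:rate}
\rate\triangleq\frac{X_b}{b}+\min\{LB^2,\Sigma\}+\min\{X_s,Y_s\}+\min\Big\{Z,\frac{X_b}{\min\{E,E_*\}}\Big\}.
\end{equation}

\begin{theorem}[Upper Bound]\label{thm:upper}
If $E\ge2$ and $m\ge T\ge8\lceil\log_2\log_2(2b)\rceil$, then
\[
\risk\lesssim\rate\,\log^4(2mbT).
\]
The bound is attained by explicit algorithms in which each client uploads at most two vectors per epoch.
\end{theorem}

\begin{theorem}[Lower Bound]\label{thm:lower}
For all $m,s,b,T,E\ge1$ with $E\le b\le sE$,
\[
\risk\gtrsim\rate/\log^4(2mbT).
\]
A dimension $p$ that is polynomial in $mbT$ suffices.
\end{theorem}

The first two terms of \eqref{eq:rate} are the familiar costs of limited sequential computation and limited data. The third term is the cost of small local datasets, and no amount of local computation removes it. It falls to the centralized error $\sigma B/\sqrt{ms}$ at $T=\min\{\sqrt m,(LB/\sigma)^{1/2}(m/s)^{1/4}\}$. The number of rounds needed to reach that error is the question studied in \cite{SS14}.

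The fourth term is the main finding. Within a factor of two, it equals
\begin{equation}\label{eq:W}
\min\{X_b,W\},\qquad W\triangleq\min\Big\{Z,\ \frac{X_b}{E}+X_b^{1/3}Y_b^{2/3}\Big\},\qquad
X_b^{1/3}Y_b^{2/3}=\Big(\frac{L\sigma^2B^4}{b^2T^4}\Big)^{1/3}.
\end{equation}
When $E$ is unrestricted, there are three regimes. If $X_b\le Y_b$, the term is $X_b$, and two passes suffice. If $Y_b\le X_b\le T^{3/2}Y_b$, it is the cube root in \eqref{eq:W}, and $E_*$ grows from $1$ to $T$. If $X_b\ge T^{3/2}Y_b$, it is the single-machine rate $Z$.

Smoothness in the data cannot improve on Theorem~\ref{thm:lower} when the data dimension is unrestricted. Section~\ref{sec:finish} shows that the hard losses can be taken to be linear in $x$.

\subsection{Federated Multi-Pass Gradient Descent}

For convex $\Phi$ and $\lambda>0$, define the Moreau envelope
\[
M_\lambda\Phi(z)\triangleq\min_{u\in\mathcal B}\Big\{\Phi(u)+\frac\lambda2\|u-z\|^2\Big\}.
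\]
With about $r$ queries to one sample, a client can differentiate the envelope of that sample's loss with $\lambda=2L/r^2$. It can then process $r$ times fewer samples, but each is about $r^2$ times smoother. Accelerated variance reduction therefore improves by a factor $r$.

The price is a bias of order $\sigma^2r^2/L$. The average of the envelopes is one fixed convex function, so this bias is paid once and does not accumulate over epochs. Balancing it against $X_b/r$ gives $r\approx E_*$.

Algorithm~\ref{alg} has two modes. In the \emph{plain} mode, $h(x;\cdot)=f(x;\cdot)$, $H=L$, and $c=1$. In the \emph{smoothed} mode, which has a parameter $r\in[2,E/(2\Lambda)]$, we set $H=2L/r^2$, $h(x;\cdot)=M_Hf(x;\cdot)$, and $c=\Lambda r$. In both modes, $\widetilde\nabla h$ is a gradient of $h$ computed with at most $c$ queries. It is exact in the plain mode, and is supplied by Lemma~\ref{lem:solver} in the smoothed mode.

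\begin{algorithm}[h]
\caption{Federated Multi-Pass Gradient Descent ($\mpgd$)}\label{alg}
\begin{algorithmic}[1]
\State Set $S=\lfloor T/4\rfloor$, $n=\min\{s,\lfloor b/(2c)\rfloor\}$, $\eta$ as in \eqref{eq:eta}, $A_0=1/(\eta+H)$, and $\theta_0=z_0=0$
\For{$t=1$ to $S$}
\State Set $\alpha=\sqrt{A_{t-1}/\eta}$, $A_t=A_{t-1}+\alpha$, and $\gamma=\alpha/A_t$
\State \emph{Epoch $2t-1$:} Clients evaluate $\widetilde\nabla h(x;\theta_{t-1})$ on unused samples, and the server forms the average $\hat g$
\State \emph{Epoch $2t$:} A new client, with samples $x_1,\dots,x_n$, computes for $k=1,\dots,n$
\Statex \qquad\qquad $y_k=(1-\gamma)\theta_{t-1}+\gamma z_{k-1}$,\quad $g_k=\widetilde\nabla h(x_k;y_k)-\widetilde\nabla h(x_k;\theta_{t-1})+\hat g$,\quad $z_k=\Pi(z_{k-1}-\frac\alpha n g_k)$
\State It uploads $\theta_t=(1-\gamma)\theta_{t-1}+\frac\gamma n\sum_{k=1}^nz_k$ and $z_n$, which becomes the next $z_0$
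\EndFor
\State \Return $\theta_S$ in the plain mode, and the output of Lemma~\ref{lem:extract} with $z=\theta_S$, $\lambda=H$ in the smoothed mode
\end{algorithmic}
\end{algorithm}

Several ingredients have precedents. Accelerated variance reduction is used in \cite{AZ18}, and its distributed form in \cite{Lee17}. Rapidly growing weights like our $A_t$ appear in \cite{Song20}. Woodworth and Srebro \cite{WS16} applied variance reduction to Moreau envelopes given a proximal oracle, and \cite{NDDG26} accelerates on envelopes of minibatches under interpolation. Here the envelopes are paid for in gradient queries, and their bias is governed by the noise level.

\subsection{Comparison to Single-Pass and Two-Pass Methods}

Federated Averaging with a fresh sample at every step is a $1$-pass algorithm. Variance reduction with fresh samples is a $2$-pass algorithm. The next proposition separates both classes from the optimum.

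\begin{proposition}[Value of Local Passes]\label{prop:passes}
Let $\min\{m,b\}\ge T\ge8\lceil\log_2\log_2(2b)\rceil$, $s\ge bT$, and $L=\sigma\sqrt b\,T^{3/2}/B$. Then, for every $E\in[b]$,
\[
\risk=\widetilde\Theta\Big(\frac{1}{\min\{E,T^{1/3}\}}\cdot\frac{\sigma B}{\sqrt{bT}}\Big).
\]
\end{proposition}

\begin{proof}
Here $X_b=Z$ and $E_*=T^{1/3}$, and each of the first three terms of \eqref{eq:rate} is at most $Z/\sqrt T$. Apply Theorems~\ref{thm:upper} and~\ref{thm:lower}. For $E=1$, the upper bound is that of accelerated SGD on one client \cite{Lan12}, recalled in Appendix~\ref{app:third}.
\end{proof}

In this regime no client runs out of fresh samples. Yet single-pass algorithms gain at most a logarithmic factor from collaboration, while multi-pass algorithms gain a polynomial factor.

\subsection{Optimal Federated Oracle Complexity}

With all clients active, the federated oracle complexity of \cite{JMS22} charges $b_t$ for an epoch with $b_t$ gradient computations per client. It charges a further $\phi m$ if the clients communicate, where $\phi$ is the communication-to-computation ratio.

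\begin{proposition}[Optimal Error at a Given Cost]\label{prop:foc}
Let $b=\lceil\phi m\rceil\ge2$, $16b\lceil\log_2\log_2(2b)\rceil\le\Gamma\le bm$, and $s\ge\Gamma$. Up to powers of $\log(m\Gamma)$, the min-max risk over algorithms of federated oracle complexity at most $\Gamma$ is
\[
\frac{LB^2}{\Gamma^2}+\min\Big\{LB^2,\frac{\sigma B}{\sqrt{m\Gamma}}\Big\}
+\min\Big\{\frac{\phi mLB^2}{\Gamma^2},\Big(\frac{\phi^2m^2L\sigma^2B^4}{\Gamma^4}\Big)^{1/3},\frac{\sigma B}{\sqrt\Gamma}\Big\}.
\]
\end{proposition}

\begin{proof}
An algorithm with $\lfloor\Gamma/(2b)\rfloor$ epochs of $b$ queries costs at most $\Gamma$. Conversely, an algorithm of cost $\Gamma$ communicates at most $2\Gamma/b$ times. After its computation is cut into runs of at most $b$ queries, it fits into $4\Gamma/b$ epochs. Apply the two theorems with $E=b$. Since $s\ge b$, the third term of \eqref{eq:rate} is dominated by the fourth.
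\end{proof}

\section{Analysis of Federated Multi-Pass Gradient Descent}\label{sec:upper}

We use the standard facts that $M_\lambda\Phi$ is convex and $\lambda$-smooth, and that its gradient at $z$ is $\lambda(z-u)$, where $u$ is the minimizer in its definition \cite{BC17}. Clearly $M_\lambda\Phi\le\Phi$ on $\mathcal B$. Let $F_n$ be the average loss of $n$ i.i.d.\ samples, and let $G_{\lambda,n}\triangleq\E[M_\lambda F_n]$.

\begin{lemma}[Bias and Variance of Envelopes]\label{lem:env}
For every $z$,
\[
M_\lambda F(z)-\frac{\sigma^2}{2\lambda n}\le G_{\lambda,n}(z)\le M_\lambda F(z),\qquad
\E\|\nabla M_\lambda F_n(z)-\nabla G_{\lambda,n}(z)\|^2\le\frac{\sigma^2}{n}.
\]
\end{lemma}

\begin{proof}
Let $u$ and $u'$ attain $M_\lambda F(z)$ and $M_\lambda F_n(z)$. Put $P=F_n+\frac\lambda2\|\cdot-z\|^2$ and $e=\nabla F_n(u)-\nabla F(u)$. Then $\E P(u)=M_\lambda F(z)$ and $\E\|e\|^2\le\sigma^2/n$. Optimality of $u$ gives $\ip{\nabla P(u)}{u'-u}\ge\ip{e}{u'-u}$. By strong convexity,
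\[
P(u)-\tfrac\lambda2\|u'-u\|^2\ge P(u')\ge P(u)+\ip{e}{u'-u}+\tfrac\lambda2\|u'-u\|^2\ge P(u)-\frac{\|e\|^2}{2\lambda}.
\]
Taking expectations proves the first claim. The display also gives $\lambda\|u'-u\|\le\|e\|$, which proves the second.
\end{proof}

The next lemma is a form of accelerated stochastic approximation \cite{Lan12}. We prove it in Appendix~\ref{app:solver}. Set $\rho\triangleq(bT)^{-4}$.

\begin{lemma}[Local Solver]\label{lem:solver}
Let $\Phi$ be convex and $H$-smooth. Suppose an oracle returns $\nabla\Phi$, plus conditionally centered noise of variance at most $\nu^2$, plus an arbitrary error of norm at most $\zeta$. Let $z\in\mathcal B$, $r\in[1,b]$, and $\lambda\ge2H/r^2$. With at most $\Lambda r$ oracle calls at points of $\mathcal B$, one can compute $\hat u,\hat v\in\mathcal B$ such that, for every $u\in\mathcal B$,
\[
\E\Big[\Phi(\hat u)+\frac\lambda2\|\hat u-z\|^2+\frac\lambda2\|\hat v-u\|^2\Big]
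\le\Phi(u)+\frac\lambda2\|u-z\|^2+2\rho\lambda B^2+\frac{2\nu^2}{\lambda r}+2\zeta B.
\]
The procedure uses no randomness of its own.
\end{lemma}

Take $\Phi=f(x;\cdot)$ and $\nu=\zeta=0$, and let $u$ attain $M_\lambda\Phi(z)$. Then $\Lambda r$ queries to the single sample $x$ give
\begin{equation}\label{eq:graderr}
\|\lambda(z-\hat v)-\nabla M_\lambda\Phi(z)\|\le2\lambda B/(bT)^2.
\end{equation}
This defines $\widetilde\nabla h$ in the smoothed mode.

\begin{lemma}[Removing the Envelope]\label{lem:extract}
Let $z\in\mathcal B$, $r\in[1,b]$, and $\lambda\ge2L/r^2$. With at most $\Lambda r$ queries to one fresh sample, one can compute $\hat\theta$ such that $\E F(\hat\theta)\le G_{\lambda,1}(z)+\sigma^2/(2\lambda)+2\rho\lambda B^2$.
\end{lemma}

\begin{proof}
Let $\hat\theta$ be the point $\hat u$ of Lemma~\ref{lem:solver} for $\Phi=f(x;\cdot)$. Since $F-\Phi$ is $\sigma$-Lipschitz,
\[
F(\hat\theta)\le\Phi(\hat\theta)+\frac\lambda2\|\hat\theta-z\|^2+\frac{\sigma^2}{2\lambda}+F(z)-\Phi(z).
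\]
The first two terms sum to at most $M_\lambda\Phi(z)+2\rho\lambda B^2$, and $\E\Phi(z)=F(z)$.
\end{proof}

\begin{lemma}[Convergence of $\mpgd$]\label{lem:main}
Under the hypotheses of Theorem~\ref{thm:upper}, let $G=\E_x[h(x;\cdot)]$. In either mode,
\[
\E G(\theta_S)-F_*\lesssim\frac{HB^2}{nT^2}+\sigma B\sqrt{\frac{c}{mbT}}+\frac{\sigma B}{\sqrt{ms}}+\frac{X_b}{b}.
\]
\end{lemma}

\begin{proof}
\emph{Allocation of samples.} Reserve $S$ clients for the even epochs and one for the final step. At least $m/2$ clients remain. If $s\ge S$, each of them uses $\min\{\lfloor b/c\rfloor,\lfloor s/S\rfloor\}$ new samples in every odd epoch. If $s<S$, form $\lceil S/s\rceil$ groups of $\gtrsim ms/S$ clients. Each group serves at most $s$ odd epochs, with one new sample per client. No sample is queried more than $2c\le E$ times.

Let $\xi$ be the sampling error of $\hat g$, that is, the average of the exact gradients minus $\nabla G(\theta_{t-1})$. It is conditionally centered. By the noise bound in the plain mode and Lemma~\ref{lem:env} in the smoothed mode, its variance is at most $w^2\triangleq C\sigma^2(c/b+T/s)/m$ for an absolute constant $C$. We choose
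\begin{equation}\label{eq:eta}
\eta=2H/n+wS^{3/2}/B.
\end{equation}

\emph{One iteration.} Fix $t$ and condition on the earlier iterations. Write $A=A_{t-1}$, $\tilde\theta=\theta_{t-1}$, $a=\alpha/n$, and $\Delta_k=z_k-z_{k-1}$. Since $\alpha^2=A/\eta\le nA/(2H)$,
\begin{equation}\label{eq:steps}
2Ha^2\le A/n,\qquad Ha\gamma\le1/2.
\end{equation}
Decompose $g_k=\nabla G(y_k)+\xi+\omega_k+e_k$. Here $e_k$ collects the computational errors, so $\|e_k\|\le3\zeta$ with $\zeta=2HB/(bT)^2$ by \eqref{eq:graderr}. The term $\omega_k$ is the centered version of $\nabla h(x_k;y_k)-\nabla h(x_k;\tilde\theta)$. Each $h(x;\cdot)$ is convex and $H$-smooth, so co-coercivity gives
\[
\E[\|\omega_k\|^2\mid\text{past}]\le2HD_k,\qquad D_k\triangleq G(\tilde\theta)-G(y_k)-\ip{\nabla G(y_k)}{\tilde\theta-y_k}.
\]
The definition of $y_k$ yields the identity
\[
G(y_k)=(1-\gamma)(G(\tilde\theta)-D_k)+\gamma\big(G(y_k)+\ip{\nabla G(y_k)}{z_{k-1}-y_k}\big).
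\]
Let $u_k=y_k+\gamma\Delta_k$, so that $\theta_t$ is the average of the $u_k$. Smoothness, convexity, and $G(\theta^\star)\le F_*$ give
\begin{equation}\label{eq:onestep}
\frac{A_t}{n}(G(u_k)-F_*)\le\frac An(G(\tilde\theta)-F_*-D_k)+a\ip{\nabla G(y_k)}{z_k-\theta^\star}+\frac14\|\Delta_k\|^2.
\end{equation}
We substitute $\nabla G(y_k)=g_k-\omega_k-e_k-\xi$ and use
\begin{align*}
a\ip{g_k}{z_k-\theta^\star}&\le\tfrac12\|z_{k-1}-\theta^\star\|^2-\tfrac12\|z_k-\theta^\star\|^2-\tfrac12\|\Delta_k\|^2,\\
-a\,\E\ip{\omega_k}{z_k-\theta^\star}&=-a\,\E\ip{\omega_k}{\Delta_k}\le\tfrac An\E D_k+\tfrac14\E\|\Delta_k\|^2,\\
-a\ip{e_k}{z_k-\theta^\star}&\le6a\zeta B.
\end{align*}

The error $\xi$ is shared by all $n$ steps, so we treat it by coupling. Let $z_k^\circ$ be the iterates obtained from the same samples $x_k$ when $\xi$ and all $e_k$ are set to zero. They are independent of $\xi$. By \eqref{eq:steps}, each update is a projected unit gradient step on a convex $\frac12$-smooth function of $z$, and is therefore nonexpansive. Hence $\|z_k-z_k^\circ\|\le\alpha(\|\xi\|+3\zeta)$, and
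\[
-a\sum_{k=1}^n\E\ip{\xi}{z_k-\theta^\star}=-a\sum_{k=1}^n\E\ip{\xi}{z_k-z_k^\circ}\le\alpha^2(2w^2+3\zeta^2).
\]
Summing \eqref{eq:onestep} over $k$ and applying Jensen's inequality, we get
\begin{equation}\label{eq:lyap}
\E\big[A_t(G(\theta_t)-F_*)+\tfrac12\|z_n-\theta^\star\|^2\big]
\le A(G(\tilde\theta)-F_*)+\tfrac12\|z_0-\theta^\star\|^2+\alpha^2(2w^2+3\zeta^2)+6\alpha\zeta B.
\end{equation}

\emph{Growth of the weights.} The numbers $c_t=\eta A_t$ satisfy $c_t=c_{t-1}+\sqrt{c_{t-1}}$ and $c_0\ge1/(2n)$. Since $c_t\ge\sqrt{c_{t-1}}$, they reach $1/2$ within $\lceil\log_2\log_2(2b)\rceil\le S/2$ iterations. After that, $\sqrt{c_t}$ increases by at least $1/3$ per iteration. Thus $A_S\ge S^2/(36\eta)$.

In both modes, $G(0)-F_*\le HB^2/2$. Summing \eqref{eq:lyap} over $t$ therefore gives
\[
\E G(\theta_S)-F_*\le\frac{36\eta B^2}{S^2}+\frac{S(2w^2+3\zeta^2)}{\eta}+6\zeta B.
\]
Substitute \eqref{eq:eta}. The terms containing $\zeta$ are $\lesssim LB^2/(bT)^2$, because $H\le L$ and $n\le b$.
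\end{proof}

The regime of very large $L$ needs a different method, analyzed in Appendix~\ref{app:third}.

\begin{lemma}[Complementary Bound]\label{lem:third}
Under the hypotheses of Theorem~\ref{thm:upper}, $\risk\lesssim\Lambda^4(X_b/b+\Sigma+Y_s+Z)$.
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
The plain mode gives
\begin{equation}\label{eq:plain}
\risk\lesssim X_b+X_s+\Sigma.
\end{equation}
For the smoothed mode, note that $m\ge T$ implies $\sigma B\sqrt{r/(mbT)}\le\sqrt{(X_b/r)(\sigma^2r^2/L)}$. Lemmas~\ref{lem:extract} and~\ref{lem:main} then give
\begin{equation}\label{eq:smooth}
\risk\lesssim\Lambda\Big(\frac{X_s}{r^2}+\frac{X_b}{r}+\frac{\sigma^2r^2}{L}\Big)+\Sigma.
\end{equation}
Let $r_0=\min\{E,\max\{(X_b/Y_b)^{2/3},(X_s/Y_s)^{1/2}\}\}$. Use \eqref{eq:smooth} with $r=r_0/(2\Lambda)$ if $r_0\ge4\Lambda$, and use \eqref{eq:plain} otherwise. In both cases,
\[
\risk\lesssim\Lambda^3\Big(\frac{X_s}{r_0^2}+\frac{X_b}{r_0}+\frac{\sigma^2r_0^2}{L}\Big)+\Sigma
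\lesssim\Lambda^3\Big(Y_s+\frac{X_b}{E}+X_b^{1/3}Y_b^{2/3}\Big)+\Sigma.
\]
The last step uses $\sigma^2/L=Y_b^2/X_b=Y_s^2/X_s$ and $X_s\le EX_b$. Together with \eqref{eq:plain} and Lemma~\ref{lem:third}, this yields
\[
\risk\lesssim\Lambda^4\big(X_b/b+\Sigma+\min\{X_s+X_b,\ Y_s+W\}\big).
\]

The last minimum is $\lesssim\min\{X_s,Y_s\}+\min\{X_b,W\}$. Only two cases need checking.
\begin{itemize}
\item Suppose $X_s\le Y_s$ and $W<X_b$. If $s\le b$, then $X_b\le X_s$. If $s>b$, then $W<X_b$ forces $X_b>Y_b$, so $W\ge Y_b\ge Y_s$.
\item Suppose $Y_s<X_s$ and $X_b\le W$. If $s\ge b$, then $X_s\le X_b$. If $s<b$, then $W\le2X_b+Y_b\le2X_b+Y_s$.
\end{itemize}
Finally, if $\Sigma>LB^2$, the output $0$ has error at most $LB^2/2$.
\end{proof}

Suppose $s\ge b$. Then the almost sure noise bound was needed only in Lemma~\ref{lem:extract}. We may instead apply Lemma~\ref{lem:solver} to $F$ with $\Lambda r$ fresh samples. By Lemma~\ref{lem:env}, this gives $\E F(\hat u)\le G_{\lambda,1}(z)+3\sigma^2/\lambda+2\rho\lambda B^2$ under a variance bound alone.

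\section{Analysis of the Lower Bound}\label{sec:lower}

The hard instance has $T+1$ levels, and an algorithm can pass only one level per epoch. Each level has two obstacles. The first is a family of \emph{paths}. Each sample contains a few random links of these paths, so many samples are needed to assemble a whole path. The second is a \emph{screen}, which covers a sample's links and takes many queries to that sample to remove.

Screens can be much steeper than links. The reason is that an active piece of the loss involves one screen coordinate, but the links of all earlier levels. A term that is common to all samples prevents the algorithm from detecting useful links through a screen.

Maxima of shifted functions go back to Nemirovski \cite{Nem94}, and local smoothing of such maxima to \cite{GN15}. Chains distributed over samples appear in \cite{WS16,NDDG26}, and random rotations in \cite{WS16,Carmon20}. To our knowledge, the screens and their combination with paths are new.

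\subsection{Construction}

The parameters are a screen depth $q$, a number $n_1$ of screen coordinates, and a number $n_2$ of paths. We allow $q=n_1=0$ (no screens) or $n_2=0$ (no paths), but not both. If paths are present, $n_2\ge2$. Set
\[
J=T+1,\quad\ell=\lceil\log_2(12mbT)\rceil,\quad\delta=\frac1{4J(q+1)},\quad\gamma=\frac{\delta}{16\ell J},\quad
\alpha^2=\frac{8\ell^2Jn_1}{B^2},\quad\beta^2=\frac{2\ell Jn_2}{B^2}.
\]

\emph{Coordinates.} Level $j\in[J]$ has screen coordinates $w_{j,k}$ for $k\in[n_1]$. It has path coordinates $y_{j,i,k}$ for $0\le i\le\ell$ and $k\in[n_2]$. The paths of a level share their endpoints: $y_{j,0,k}=y_j^{\rm in}$ and $y_{j,\ell,k}=y_j^{\rm out}$ for all $k$.

To each coordinate $\iota$, assign a column $U_\iota$ of a uniformly random matrix $U$ with orthonormal columns in $\R^p$. The value of coordinate $\iota$ at $\vartheta\in\R^p$ is $\vartheta[\iota]=\alpha\ip{U_\iota}{\vartheta}$ for a screen coordinate, and $\vartheta[\iota]=\beta\ip{U_\iota}{\vartheta}$ for a path coordinate.

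\emph{Samples.} A sample $x$ consists of independent uniform indices $a_{j,e}\in[n_1]$ and $k_{j,i}\in[n_2]$, for $j\in[J]$, $e\in[q]$, and $i\in[\ell]$. We say that $x$ contains link $i$ of path $k_{j,i}$ at level $j$. Define the following convex functions of $\vartheta$:
\[
S_j=\sum_{i=1}^\ell\big[y_{j,i-1,k_{j,i}}-y_{j,i,k_{j,i}}-2\gamma\big]_+,\quad
C_j=\sum_{j'<j}\big(S_{j'}-y_{j'}^{\rm in}+y_{j'}^{\rm out}\big),\quad
D_j=\ell\Big[\max_{i,k}y_{j,i,k}-\gamma\Big]_+.
\]
With heights $h_{j,e}=-((j-1)(q+1)+e)\delta\in[-\frac14,0)$, the \emph{pieces} of level $j$ are, in order,
\[
P_{j,e}=h_{j,e}+C_j+D_j-w_{j,a_{j,e}}\quad(e\in[q]),\qquad
V_j=h_{j,q+1}+C_j+S_j-y_j^{\rm in}.
\]
If $n_2=0$, we set $C_j=D_j=0$ and omit $V_j$.

\emph{Losses.} Let $\varphi_x$ be the maximum of $-1$ and all pieces of all levels. Define
\begin{equation}\label{eq:hard}
f(x;\theta)=\min_{\vartheta\in\cC}\Big\{\epsilon\,\varphi_x(\vartheta)+\frac L2\|\vartheta-\theta\|^2\Big\},\qquad
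\cC=\{\vartheta\in\mathcal B:\vartheta[\iota]\ge-\gamma\text{ for all }\iota\},
\end{equation}
where, for a small absolute constant $c_1>0$,
\begin{equation}\label{eq:eps}
\epsilon=\frac{c_1}{\ell^3}\min\Big\{\frac{LB^2}{T^2(qn_1+n_2)},\ \frac{\sigma B}{\sqrt{Tn_1+T^2n_2}}\Big\}.
\end{equation}
We use four choices of parameters:
\[
\begin{array}{c|ccc|l}
&q&n_1&n_2&\ \ell^4\epsilon\gtrsim\\\hline
\text{(A)}&\ell r\ \ (r\in[b])&2b&2\lfloor b/r\rfloor&\ \min\{X_b/r,\ Z,\ \sqrt r\,Y_b\}\\
\text{(B)}&\ell E+1&2b&0&\ \min\{X_b/E,\ Z\}\\
\text{(C)}&0&0&2\min\{s,b\}&\ \min\{X_s,\ Y_s\}\\
\text{(D)}&b+1&b+1&0&\ X_b/b
\end{array}
\]
In (D), we make the sample deterministic by setting $a_{j,e}=e$. There is then no noise, and we omit the second entry of the minimum in \eqref{eq:eps}.

\begin{lemma}[Properties of the Instance]\label{lem:valid}
For every $U$, the instance \eqref{eq:hard} satisfies the assumptions of Section~\ref{sec:assume}. If all level-$J$ coordinates of the projection of $\theta$ onto $\cC$ have absolute value at most $\gamma$, then $F(\theta)-F_*\ge\epsilon/4$.
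\end{lemma}

\begin{proof}
In coordinates, a subgradient of $S_j-y_j^{\rm in}+y_j^{\rm out}$ has at most $2\ell$ nonzero entries, each in $[-1,1]$. The same holds for $S_j-y_j^{\rm in}$. A subgradient of $D_j$ has norm at most $\ell$. Different levels use different coordinates, so $\epsilon\varphi_x$ is $Q$-Lipschitz with $Q^2=\epsilon^2(\alpha^2+3\ell^2J\beta^2)$. For small $c_1$, \eqref{eq:eps} gives
\begin{equation}\label{eq:conds}
\epsilon\alpha^2\le L\delta/8,\qquad Q^2\le L\epsilon/2,\qquad\text{and, except in (D),}\quad 2Q\le\sigma.
\end{equation}

Each $f(x;\cdot)$ is a Moreau envelope, so it is convex and $L$-smooth. Its gradient is $L(\theta-\vartheta_x)$, where $\vartheta_x$ attains \eqref{eq:hard}. Let $\pi$ be the projection of $\theta$ onto $\cC$. Adding the strong convexity inequalities at the minimizers $\vartheta_x$ and $\pi$ gives $L\|\vartheta_x-\pi\|\le Q$. Thus any two sample gradients at $\theta$ differ by at most $2Q$, which proves the noise bound.

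Let $\theta^\star$ be the point in the range of $U$ whose path coordinates equal $1$ and whose screen coordinates equal $\ell+1$. There are at most $J\ell n_2$ path coordinates, so $\|\theta^\star\|\le B$. At $\theta^\star$ we have $S_j=C_j=0$ and $D_j\le\ell$, so every piece is at most $-1$. Hence $\theta^\star$ minimizes every loss, and $F_*=-\epsilon$.

For $\vartheta\in\cC$, we have $\|\vartheta-\theta\|\ge\|\vartheta-\pi\|$. Therefore
\[
f(x;\theta)\ge\epsilon\varphi_x(\pi)-Q^2/(2L)\ge\epsilon\varphi_x(\pi)-\epsilon/4.
\]
Dropping the positive parts and averaging over the indices, the sum $S_j$ telescopes to give $\E_xS_j\ge y_j^{\rm in}-y_j^{\rm out}-2\gamma\ell$. So $\E_xC_J\ge-2\gamma\ell T$. Under the hypothesis on $\pi$, the first piece of level $J$ has mean at least $-\frac14-2\gamma\ell T-\gamma\ge-\frac12$ at $\pi$. Thus $F(\theta)\ge-3\epsilon/4$.
\end{proof}

\subsection{The Ideal Run}

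Fix an algorithm. We first run it against an ideal oracle whose answers involve only some columns of $U$.

In epoch $t$, each client has a set $\cK$ of \emph{known} coordinates. Initially, $\cK$ consists of all coordinates of levels below $t$, and of $y_t^{\rm in}$ if paths are present. When the client queries $(x,\theta)$, the oracle scans $a_{t,1},a_{t,2},\dots$ for the first $e$ with $w_{t,a_{t,e}}\notin\cK$.
\begin{itemize}
\item If such an $e$ exists, the query is \emph{blocked}. The coordinate $\iota^*=w_{t,a_{t,e}}$ is added to $\cK$, and the \emph{last piece} is $P_{t,e}$.
\item Otherwise, the sample is \emph{open}, and the last piece is the final piece of level $t$. We add to $\cK$ every path coordinate that can be reached from $y_t^{\rm in}$ by following, in the forward direction, links contained in this client's open samples.
\end{itemize}
Let $\varphi^{\cK}$ be the maximum of $-1$ and all pieces up to the last piece, with the coordinates outside $\cK$ replaced by zero. Let $\cC_\cK$ be $\cC$ without the constraints on coordinates outside $\cK$. Let $\vartheta^\circ$ minimize $\epsilon\varphi^\cK+\frac L2\|\cdot-\theta\|^2$ over $\cC_\cK$. The oracle returns the minimum value and $L(\theta-\vartheta^\circ)$.

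We call the run \emph{slow} if the following holds for every client and every epoch $t$. When paths are present, $y_t^{\rm out}$ does not become known during epoch $t$. When they are absent, no sample opens.

\begin{lemma}[One Level per Epoch]\label{lem:slow}
In each of (A)--(D), the ideal run is slow with probability at least $3/4$.
\end{lemma}

\begin{proof}
In (D), each query adds one of the $b+1$ screen coordinates of the level, so no sample opens.

In the other cases, fix a client and an epoch $t$. Answers in earlier epochs do not depend on the level-$t$ indices. The client's answers in epoch $t$ depend only on the level-$t$ screen indices already scanned and on the links of its open samples. So every newly scanned index, and every link of a newly opened sample, is uniform and independent of the client's past.

In (A) and (B), at most $b$ of the $2b$ screen coordinates are known. A query therefore scans more than $\ell$ new positions with probability at most $2^{-\ell}$. Suppose that this never happens. Then no sample opens in (B), because $q>\ell E$. In (A), opening a sample takes at least $r$ queries to it, so at most $n_2/2$ samples open. The same bound holds trivially in (C).

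The coordinate $y_t^{\rm out}$ is reached only if all $\ell$ links of some path occur in open samples. For the first $n_2/2$ open samples, this has probability at most $n_22^{-\ell}\le2b\,2^{-\ell}$. By a union bound, the total failure probability is at most $3mbT\,2^{-\ell}\le1/4$.
\end{proof}

\begin{lemma}[Coupling]\label{lem:couple}
For $p$ at least a suitable polynomial in $mbT$, there is an event of probability at least $3/4$ with the following property. If the event holds and the ideal run is slow, then the true run equals the ideal run, and $F(\hat\theta)-F_*\ge\epsilon/4$.
\end{lemma}

\begin{proof}
\emph{Unknown coordinates are small.} For a blocked query, define $\vartheta'$ in the same way as $\vartheta^\circ$, with the same last piece but with $\cK\setminus\{\iota^*\}$ in place of $\cK$. For the ideal output, let $\pi^\circ$ be its projection onto $\cC_\cK$, where $\cK$ consists of levels $1,\dots,T$.

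Each of these at most $3mbT$ points lies in $\mathcal B$. Each is determined by the seed, the samples, and the columns in its own known set. Those columns are revealed one at a time, and their indices are determined by the information already revealed. Given this information, every other column is uniform on the unit sphere of their orthogonal complement. Its inner product with the point has second moment at most $B^2/(p-p_0)$, where $p_0$ is the number of coordinates.

The quantities $p_0$, $\alpha B$, $\beta B$, and $1/\gamma$ are polynomial in $mbT$. By Markov's inequality and a union bound, for polynomially large $p$ the following event has probability at least $3/4$: at each of these points, all coordinates outside its known set have absolute value at most $\gamma/2$. We now assume this event and a slow run.

\emph{A new screen coordinate moves little.} Consider a blocked query. We have $\vartheta'\in\cC_\cK$. The objectives that define $\vartheta^\circ$ and $\vartheta'$ differ at any $\vartheta$ by at most $\epsilon|\vartheta[\iota^*]|$. Adding their strong convexity inequalities gives
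\[
L\|\vartheta^\circ-\vartheta'\|^2\le\epsilon\big(|\vartheta^\circ[\iota^*]|+|\vartheta'[\iota^*]|\big).
\]
With $d=\alpha\|\vartheta^\circ-\vartheta'\|$, \eqref{eq:conds} yields $d^2\le\frac\delta8(d+\gamma)$. Hence $d\le\delta/4$, and $\vartheta^\circ[\iota^*]<\delta/2$.

\emph{The two problems agree locally.} Consider any query in epoch $t$. There is a neighborhood of $\vartheta^\circ$ on which all unknown coordinates have absolute value below $\gamma$, and on which $\vartheta[\iota^*]<\delta/2$ if the query is blocked. On this neighborhood, $\cC$ and $\cC_\cK$ coincide. We claim that $\varphi_x=\varphi^\cK$ at its points in $\cC$.

First, setting the unknown coordinates to zero does not change the retained pieces. The function $D_t$ ignores coordinates below $\gamma$. For an open sample, a link with a known tail has a known head. A link with an unknown tail has an unknown head, because the paths are internally disjoint and $y_t^{\rm out}$ is unknown. Such a link contributes zero to $S_t$ both before and after the replacement.

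Second, the omitted pieces are dominated. For $j>t$, we have $S_j=D_j=0$. If paths are present, every piece of a later level is therefore at most $V_t-\delta+2\gamma J\le V_t$. This settles the open case. In the blocked case,
\[
P_{t,e}\ge h_{t,e}+C_t+D_t-\delta/2.
\]
All coordinates are at least $-\gamma$ on $\cC$, so $S_t\le D_t$. Consequently, $V_t$ and all $P_{t,e'}$ with $e'>e$ are at most
\[
h_{t,e}-\delta+C_t+D_t+\gamma<P_{t,e}.
\]
If paths are absent, this last bound also applies directly to the later levels. The claim follows.

Thus $\vartheta^\circ$ is a local minimizer of the convex problem \eqref{eq:hard}, and hence its global minimizer. So the true and ideal answers coincide. By induction over the queries, the two runs coincide.

Finally, the level-$J$ coordinates of $\pi^\circ$ have absolute value at most $\gamma/2$. So $\pi^\circ$ lies in $\cC$ and is the projection of $\hat\theta$ onto $\cC$. Lemma~\ref{lem:valid} completes the proof.
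\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:finish}

\begin{proof}
By Lemmas~\ref{lem:slow} and~\ref{lem:couple}, the error is at least $\epsilon/4$ with probability at least $1/2$. So some fixed $U$ gives expected error at least $\epsilon/8$. Choices (D) and (C) give the first and third terms of \eqref{eq:rate}.

The fourth term is at most
\[
\min\{Z,X_b/E\}+\min\{Z,X_b/E_*\}.
\]
Choice (B) gives the first summand. If $E_*>b$, choice (D) gives the second. Otherwise, use (A) with $r=\lfloor E_*\rfloor$. By \eqref{eq:XYZ}, $\sqrt{E_*}\,Y_b\ge X_b/E_*$, so (A) gives the second summand.

The second term follows from a standard two-point argument. Let $n=m\min\{s,bT\}$, $\mu=\min\{L,\sigma/(8B\sqrt n)\}$, and $\kappa=2\mu B/\sigma\le1/(4\sqrt n)$. Take $f(x;\theta)=\frac\mu2\theta_1^2-\frac\sigma2x\theta_1$, where $x\in\{-1,1\}$ has mean $\kappa$ or $-\kappa$. Both instances are admissible, and their minimizers have $\theta_1=B$ and $\theta_1=-B$. By exchangeability, we may assume that each client queries only its first $\min\{s,bT\}$ samples. The Kullback--Leibler divergence between the two laws of these $n$ samples is at most $3n\kappa^2$. By Pinsker's inequality, their total variation distance is below $1/3$. So, for one of the instances, $\hat\theta_1$ fails to have the correct sign with probability at least $1/3$. Hence $\risk\ge\mu B^2/6\gtrsim\min\{LB^2,\Sigma\}$.
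\end{proof}

We close with the remark on linear losses. In (A)--(D), the sample is uniform on a finite set $\mathcal X$. Assign the standard basis vectors of $\R^d$, with $d=k|\mathcal X|$, at random to $k$ copies of each element of $\mathcal X$, and extend the loss linearly in $x$. The assumptions hold for all $x$ in the simplex. As $k\to\infty$, the data vectors of the $ms$ samples become independent of their hidden indices, in total variation. The lower bound therefore survives even if the clients may read their data vectors. The loss in the two-point argument is already affine in $x$.

\section{Conclusion}

We determined the min-max excess risk of federated learning with smooth convex losses, up to logarithmic factors. The rate accounts jointly for the number of clients, the size of the local datasets, the local computation, the number of epochs, and the number of local passes. Passes beyond the second can have polynomial value, and $E_*$ is the point at which that value ends.

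Three questions remain. First, our upper bound assumes $m\ge T$, and the rate with fewer clients than epochs may be larger than \eqref{eq:rate}. Second, for $E=1$ our lower bound is tight when $s\ge b$, $m\ge T$, and $X_b\ge Z$, but we do not determine the single-pass rate in general. In particular, the single-pass question under interpolation posed in \cite{NDDG26} is not settled here. Third, our clients draw from a common distribution, and heterogeneous data will add further terms.

\appendices

\section{Proof of Lemma~\ref{lem:solver}}\label{app:solver}

\begin{proof}
Let $K=1+\lceil2r\log(r^2/\rho)\rceil\le\Lambda r$. Put $A_0=0$, $A_k=(1+1/r)^{k-K}$ for $k\in[K]$, $a_k=A_k-A_{k-1}$, and $\mu_k=\lambda(\rho+A_k)$. Then $A_K=1$, $A_1\le\rho/r^2$, and $a_k=A_{k-1}/r$ for $k\ge2$. Since $\lambda\ge2H/r^2$, it follows that
\begin{equation}\label{eq:weights}
\frac{Ha_k^2}{A_k}\le\frac{\mu_{k-1}}2,\qquad\sum_{k=1}^K\frac{a_k^2}{\mu_{k-1}}\le\frac2{\lambda r}.
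\end{equation}

Start from $u_0=v_0=z$. At step $k$, call the oracle at $y_k=(A_{k-1}u_{k-1}+a_kv_{k-1})/A_k$. Write its answer as $g_k=\nabla\Phi(y_k)+\omega_k+e_k$, with noise $\omega_k$ and error $e_k$. Let $v_k$ minimize over $\mathcal B$ the $\mu_k$-strongly convex function
\[
\psi_k(u)=\frac{\rho\lambda}2\|u-z\|^2+\sum_{j\le k}a_j\Big(\ip{g_j}{u}+\frac\lambda2\|u-z\|^2\Big).
\]
Set $u_k=(A_{k-1}u_{k-1}+a_kv_k)/A_k$ and $\Delta_k=v_k-v_{k-1}$. Return $\hat u=u_K=\sum_ka_kv_k$ and $\hat v=v_K$.

Smoothness, convexity, and \eqref{eq:weights} give
\begin{equation}\label{eq:a1}
A_k\Phi(u_k)\le A_{k-1}\Phi(u_{k-1})+a_k\Phi(u)+a_k\ip{\nabla\Phi(y_k)}{v_k-u}+\frac{\mu_{k-1}}4\|\Delta_k\|^2.
\end{equation}
Strong convexity gives $\psi_{k-1}(v_k)\ge\psi_{k-1}(v_{k-1})+\frac{\mu_{k-1}}2\|\Delta_k\|^2$ and $\psi_K(u)\ge\psi_K(\hat v)+\frac\lambda2\|\hat v-u\|^2$. Summing these inequalities and using Jensen's inequality,
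\begin{equation}\label{eq:a2}
\sum_k\Big(a_k\ip{g_k}{v_k-u}+\frac{\mu_{k-1}}2\|\Delta_k\|^2\Big)+\frac\lambda2\|\hat u-z\|^2+\frac\lambda2\|\hat v-u\|^2
\le\frac\lambda2\|u-z\|^2+2\rho\lambda B^2.
\end{equation}
Since $\E\ip{\omega_k}{v_{k-1}-u}=0$, we also have
\[
-a_k\E\ip{\omega_k+e_k}{v_k-u}\le\frac{a_k^2\nu^2}{\mu_{k-1}}+\frac{\mu_{k-1}}4\E\|\Delta_k\|^2+2a_k\zeta B.
\]
Sum \eqref{eq:a1} over $k$, and apply the last two displays and \eqref{eq:weights}.
\end{proof}

\section{Proof of Lemma~\ref{lem:third}}\label{app:third}

\begin{proof}
Suppose first that $b<6\Lambda s$. Accelerated SGD with $K$ independent stochastic gradients of variance $\sigma^2$ has error $\lesssim LB^2/K^2+\sigma B/\sqrt K$, and its state consists of two vectors \cite[Corollary 1]{Lan12}. Run it on a new client in each epoch. Then $K=T\min\{s,b\}\ge bT/(6\Lambda)$, and the error is $\lesssim\Lambda^2(X_b/b+Z)$.

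Now suppose that $b\ge6\Lambda s$. We accelerate local proximal steps, as in \cite{NDDG26}, and treat their errors in the manner of \cite{DGN14}. Set
\[
\lambda=\frac{16\Lambda^4L}{b^2}+\frac{\sigma T}{B}\sqrt{\frac1s+\frac Tb},\qquad G=G_{\lambda,s},\qquad S=\lfloor T/2\rfloor,\qquad m'=\lfloor(m-2)/S\rfloor\gtrsim m/T.
\]

\emph{Local step.} Given $z\in\mathcal B$, a new client applies Lemma~\ref{lem:solver} to its empirical risk $F_s$, with $r=b/(6\Lambda)$, drawing uniformly from its samples. The variance is at most $\sigma^2$. The client returns $g=\lambda(z-\hat v)$. Let $\delta=2\rho\lambda B^2+12\Lambda\sigma^2/(\lambda b)$. Given the client's data, every $u\in\mathcal B$ satisfies
\begin{equation}\label{eq:b1}
M_\lambda F_s(z)+\frac\lambda2\E\|\hat v-u\|^2\le F_s(u)+\frac\lambda2\|u-z\|^2+\delta.
\end{equation}
Choosing $u$ to attain $M_\lambda F_s(z)$ gives $\E\|g-\nabla M_\lambda F_s(z)\|^2\le2\lambda\delta$. Next, choose $u$ to attain $M_\lambda F_s(z')$, and use
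\[
\|\hat v-u\|^2-\|u-z\|^2+\|u-z'\|^2=2\ip{z-\hat v}{z'-z}+\|z-\hat v+u-z'\|^2.
\]
Then \eqref{eq:b1} gives $M_\lambda F_s(z')\ge M_\lambda F_s(z)+\ip{\E g}{z'-z}-\delta$. Let $\hat g$ be the average of $g$ over $m'$ new clients. Averaging over their data and using Lemma~\ref{lem:env},
\begin{equation}\label{eq:b2}
G(z')\ge G(z)+\ip{\E\hat g}{z'-z}-\delta\ \ \text{for all }z',\qquad
\E\|\hat g-\nabla G(z)\|^2\le w^2\triangleq4\lambda\delta+\frac{2\sigma^2}{sm'}.
\end{equation}

\emph{Server iteration.} Let $\eta=\lambda+\sigma S^{3/2}/(B\sqrt{sm'})$, $a_t=t/(4\eta)$, and $A_t=\sum_{j\le t}a_j$, so that $\lambda a_t^2/A_t\le1/2$. Start from $\theta_0=z_0=0$. In epoch $t$, compute $\hat g_t$ at $y_t=(A_{t-1}\theta_{t-1}+a_tz_{t-1})/A_t$. Then set $z_t=\Pi(z_{t-1}-a_t\hat g_t)$ and $\theta_t=(A_{t-1}\theta_{t-1}+a_tz_t)/A_t$. Write $\Delta_t=z_t-z_{t-1}$. Conditionally on the past,
\begin{align*}
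A_tG(\theta_t)&\le A_tG(y_t)+a_t\ip{\hat g_t}{\Delta_t}+a_t^2\|\hat g_t-\nabla G(y_t)\|^2+\tfrac12\|\Delta_t\|^2,\\
A_tG(y_t)&\le A_{t-1}G(\theta_{t-1})+a_tF_*+a_t\ip{\E\hat g_t}{z_{t-1}-\theta^\star}+A_t\delta,\\
a_t\ip{\hat g_t}{z_t-\theta^\star}&\le\tfrac12\|z_{t-1}-\theta^\star\|^2-\tfrac12\|z_t-\theta^\star\|^2-\tfrac12\|\Delta_t\|^2.
\end{align*}
These follow from smoothness, from \eqref{eq:b2} with $G(\theta^\star)\le F_*$, and from the projection. Adding them, taking expectations, and summing over $t$ gives
\[
\E G(\theta_S)-F_*\le\frac{4\eta B^2}{S^2}+\frac{Sw^2}{4\eta}+S\delta
\lesssim\frac{\lambda B^2}{T^2}+\frac{\Lambda T\sigma^2}{\lambda b}+\frac{\sigma B}{\sqrt{ms}}.
\]

\emph{Removing the envelope.} Two unused clients remain. Let $n=\max\{1,\lfloor s/\Lambda\rfloor\}\ge s/(2\Lambda)$, $\lambda'=\lambda n^2/2$, and $r'=b/(\Lambda s)$. The choice of $\lambda$ ensures $\lambda'\ge2L/r'^2$. By \eqref{eq:graderr}, at most $b/s\le E$ queries to one sample give a gradient of $M_{\lambda'}f(x;\cdot)$ with error at most $\lambda B/T^2$.

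If $n>1$, the first client uses these gradients to apply Lemma~\ref{lem:solver} to $G_{\lambda',1}$, with $z=\theta_S$ and $r=n$. It uses a new sample for each of the at most $\Lambda n\le s$ oracle calls. Since $G_{\lambda',1}\le F$ on $\mathcal B$, the output satisfies
\[
\E G_{\lambda',1}(\hat u)\le M_\lambda F(\theta_S)+\frac{2\sigma^2}{\lambda n}+\frac{4\lambda B^2}{T^2}.
\]
If $n=1$, this holds for $\hat u=\theta_S$ by Lemma~\ref{lem:env}. The second client applies Lemma~\ref{lem:extract} at $\hat u$, with parameters $\lambda'$ and $r'$. By Lemma~\ref{lem:env}, $M_\lambda F\le G+\sigma^2/(2\lambda s)$. Altogether,
\[
\E F(\hat\theta)-F_*\lesssim\frac{\lambda B^2}{T^2}+\frac{\Lambda\sigma^2}{\lambda}\Big(\frac1s+\frac Tb\Big)+\frac{\sigma B}{\sqrt{ms}}
\lesssim\Lambda^4\Big(\frac{X_b}b+Y_s+Z+\Sigma\Big).
\]

\emph{The limit on passes.} In a local step, the number of queries to a given sample is binomial with mean at most $b/(6s)\le E/6$. By the Chernoff bound, it exceeds $E$ with probability at most $2^{-E}\le2^{-6\Lambda}$. Draw all sample indices in advance, and output $0$ if any count exceeds $E$. This happens with probability at most $ms\,2^{-6\Lambda}\le(bT)^{-2}$, so it adds at most $X_b/b$ to the expected error.
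\end{proof}

\end{document}
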